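\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{Cross-validation and adaptive estimation of supercritical\\ rank-one matrices in unknown structured noise}
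\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A statistician observes a rank-one signal in non-symmetric rotationally invariant noise, without knowing the prior, the signal-to-noise ratio or the singular values of the noise. We show that she can still measure the true error of any estimator, if it is run on the data plus an arbitrarily small amount of Gaussian noise. We construct an explicit surrogate of the signal that evaluates the square errors of $e^{o(n)}$ arbitrary estimators at once. As a consequence, a single computationally unbounded estimator does as well, for all bounded i.i.d.\ priors, as an oracle that sees the perturbed data and knows the whole model. Both results hold up to an error that vanishes as the dimension $n$ diverges and then a bandwidth tends to zero. They assume that the perturbed noise has a limiting singular law and no outliers, that the signal creates an outlier and is not in resonance with the bulk, and that either this outlier is unique or the left factor of the signal has bounded entries. An example shows that errors cannot always be measured without the last condition.
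\end{abstract}

\section{Introduction and set-up}

The spiked matrix model \cite{johnstone} is the standard test case for low-rank inference. Under Gaussian noise, its spectral \cite{bbp}, Bayesian \cite{lelarge} and approximate message passing (AMP) \cite{mv} estimators are well understood. Rotationally invariant noise allows for dependent entries. For such noise there are results on spectral methods \cite{bgn} and on AMP \cite{fan,dlm,clm}, and replica predictions for the Bayes-optimal error \cite{bcms,chen26}.

A statistician rarely knows the noise structure. Barbier, Hou, Mondelli and S\'aenz \cite{price} asked what this ignorance costs, and Fu, Liu, Barbier, Mondelli, Liang and Hou \cite{fu} studied the non-symmetric case. For spherical priors, they computed the errors of the Bayes and AMP estimators designed for Gaussian noise, and found both to be suboptimal. Their formulas describe particular estimators in terms of the true model. This leaves two questions. Can the statistician herself find out how wrong her estimator is? Does she have to pay a price at all?

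We answer both questions in the regime where the signal creates an outlying singular value, under Assumptions~\ref{as:noise} and~\ref{as:sign} below. Our starting point is the perturbed observation $Y+\sqrt\eps\,W$, which \cite{price,fu} introduce in order to differentiate a log-partition function. Here the statistician adds this noise herself and remembers $W$. We obtain \emph{(i)} a formula, computed from the data, for the square error of any estimator run on the perturbed observation, and \emph{(ii)} an estimator that knows nothing about the noise and does as well as the Bayes-optimal estimator of the perturbed model. Neither result needs replica symmetry or a formula for the optimal error, and both apply inside computationally hard phases.

The closest earlier work is OptShrink \cite{optshrink}, which estimates the error and the optimal weights of \emph{spectral} estimators under unknown invariant noise. For general estimators, Stein's risk estimate \cite{stein} and its randomized versions \cite{coupled,fission} require a known noise family. We borrow from the latter the idea of validating with added noise. Their independent second copy of the data does not exist in our setting. Bi-cross-validation \cite{owen} and empirical Bayes PCA \cite{ebpca} are designed for independent noise entries, and \cite{roti} corrects cross-validation for ridge regression with invariant designs. We know of no earlier error estimate for arbitrary estimators under unknown invariant noise.

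We now describe the model. The data is
\begin{equation}
Y=X+Z\in\RR^{n\times m},\qquad X=\theta_n\,uv^\T , \label{data}
\end{equation}
where $n\le m$ and $n/m\to\alpha\in(0,1]$. In formulas at finite $n$, $\alpha$ stands for $n/m$. The unit vectors $u,v$ are deterministic or have an arbitrary joint law. The scalar $\theta_n\ge0$ is bounded and converges in probability to $\theta=\sqrt{\lambda_*}>0$, where $\lambda_*$ is the signal-to-noise ratio (SNR). By a \emph{bounded i.i.d.\ prior} we mean $X=\sqrt{\lambda_*/(mn)}\,u^*v^{*\T}$, where $u^*$ and $v^*$ are independent and each has i.i.d.\ entries from a fixed law with bounded support and second moment one. The noise $Z$ is independent of the signal, and $OZO'$ has the law of $Z$ for all orthogonal $O,O'$. Its singular values may be deterministic or random.

The statistician fixes $\eps>0$, draws an independent matrix $W$ with i.i.d.\ $\mathcal N(0,1/m)$ entries, and forms
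\[
Y_\eps:=Y+\sqrt\eps\,W=X+Z_\eps,\qquad Z_\eps:=Z+\sqrt\eps\,W .
\]
The loss of an estimate $M$ of $uv^\T$ is
\begin{equation}
L(M):=\tfrac12\|uv^\T-M\|_\F^2=\tfrac12\big(1+\|M\|_\F^2\big)-\langle u,Mv\rangle . \label{loss}
\end{equation}
Its expectation is the mean-square error of \cite{fu}. Only the last term of \eqref{loss} is unknown to the statistician. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, limits of random quantities are in probability, and ``w.h.p.'' means with probability tending to one.

\section{The error of an arbitrary estimator}

\noindent\textbf{Definitions.} Let $\mu_\eps$ be the limiting singular law of $Z_\eps$. Let $\mu_1$ be its symmetrization, $\cS$ the support of $\mu_1$, and $\mu_2:=\alpha\mu_1+(1-\alpha)\delta_0$. We set
\begin{equation}
g_i(z):=\int\frac{\mu_i(\dd t)}{z-t},\qquad D:=g_1g_2,\qquad
S:=\frac1{1-\theta^2D}\begin{pmatrix}g_1&\theta D\\ \theta D&g_2\end{pmatrix}. \label{defS}
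\end{equation}
The function $D$ is the D-transform of \cite{bgn}. For a bandwidth $\eta>0$ and $i,l\in\{1,2\}$, let
\begin{equation}
F^\eta_{il}(x):=\frac{\im S_{il}(x+\ii\eta)}{\im g_i(x+\ii\eta)},\qquad x\in\RR. \label{defF}
\end{equation}
This function is even if $i=l$ and odd otherwise. We view $\RR^n$ and $\RR^m$ as the two summands of $\RR^{n+m}$. The dilation of $Y_\eps$ is the symmetric matrix $\cY:=\big(\begin{smallmatrix}0&Y_\eps\\ Y_\eps^\T&0\end{smallmatrix}\big)$.

\begin{assumption}\label{as:noise}
(a) The empirical singular law of $Z_\eps$ converges weakly to a compactly supported law $\mu_\eps$, and the largest distance from a singular value of $Z_\eps$ to $\cS$ tends to zero.
(b) The equation $\lambda_*D(x)=1$ has $J\ge1$ solutions in $(0,\infty)\setminus\cS$.
(c) There is no resonance: $\liminf|1-\lambda_*D(z)|>0$ as $z$ approaches $\cS$ from the upper half-plane.
\end{assumption}

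\begin{assumption}\label{as:sign}
Either $J=1$, or $\|u\|_\infty\le\kappa/\sqrt n$ w.h.p.\ for some constant $\kappa$.
\end{assumption}

The number $J$ is finite and counts the outliers of $Y_\eps$. Condition (b) holds above the spectral (BBP) threshold of the perturbed model. Condition (c) excludes only finitely many values of $\lambda_*$ if the density of $\mu_\eps$ has finitely many zeros on its support, see Section~\ref{sec:ex}. Assumption~\ref{as:sign} holds for every bounded i.i.d.\ prior.

\subsection{A surrogate for the signal}

The following procedure uses only $Y_\eps$, $W$, $\eps$ and $\eta$. If one of its steps is undefined, it returns $\tilde u=0$ and $\tilde v=0$.

\emph{Step 1.} Let $s_1>s_2>\cdots$ be those singular values of $Y_\eps$ that lie at distance more than $\eta$ from zero and from all other singular values. Let $(u_j,v_j)$ be their unit singular vectors. Define $\hat g_i$ and $\hat D$ by \eqref{defS}, with the empirical law of the remaining singular values in place of $\mu_\eps$. Put
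\[
\hat\theta:=|\hat D(s_1)|^{-1/2},\qquad
\hat a_j:=\Big|\frac{2\hat g_1(s_j)}{\hat\theta^2\hat D'(s_j)}\Big|^{1/2},\qquad
\hat b_j:=\hat\theta\,\hat g_2(s_j)\,\hat a_j .
\]
These are the usual estimates of the signal strength and of the overlaps \cite{bgn,optshrink}. Define $\hat F_{il}$ by \eqref{defF}, using $\hat g_i$ and $\hat\theta$.

\emph{Step 2.} For each $j$, compute
\begin{equation}
\xi^j_1:=\frac{(Y_\eps W^\T-WY_\eps^\T)u_j}{\alpha\sqrt\eps\,\hat a_j},\qquad
\xi^j_2:=\frac{(Y_\eps^\T W-W^\T Y_\eps)v_j}{\sqrt\eps\,\hat b_j},\qquad
w^j_l:=\sum_{i=1}^2\hat F_{il}(\cY)\,\xi^j_i . \label{xi}
\end{equation}
By parity, $w^j_1\in\RR^n$ and $w^j_2\in\RR^m$.

\emph{Step 3.} For $0\le k\le n$, apply the Hermite polynomial $\He_k$ to the entries of $\sqrt n\,u_1$, and normalize the result if it is non-zero. Among these unit vectors, let $\hat p$ maximize $|\langle p,w^1_1\rangle|$. Set $\hat\omega_j:=\sgn\langle\hat p,w^j_1\rangle\in\{\pm1\}$.

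\emph{Step 4.} Return
\[
\tilde u:=\hat\omega_1w_1^1+\sum_j\hat\omega_j\hat a_ju_j,\qquad
\tilde v:=\hat\omega_1w_2^1+\sum_j\hat\omega_j\hat b_jv_j .
\]
With a single outlier, $\tilde u\tilde v^\T$ does not depend on Step 3.

\subsection{From the surrogate to the error}

We estimate the loss by substituting the surrogate into \eqref{loss}:
\[
\hat L(M):=\tfrac12\big(1+\|M\|_\F^2\big)-\langle\tilde u,M\tilde v\rangle .
\]

\begin{theorem}[Validation of arbitrary estimators]\label{th:main}
Suppose that Assumptions~\ref{as:noise} and~\ref{as:sign} hold. There is a function $\delta(\eta)$, which depends only on $(\alpha,\mu_\eps,\lambda_*)$ and tends to zero as $\eta\downarrow0$, such that the following holds for every sufficiently small $\eta>0$. Let $M_1,\dots,M_N$, with $\ln N=o(n)$, be arbitrary measurable functions of $Y_\eps$ with values in $\RR^{n\times m}$. They may also depend on the signal and on independent randomness. Then w.h.p.
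\[
\big|\hat L(M_t)-L(M_t)\big|\le\delta(\eta)\,\|M_t\|_\F\qquad\text{for all }t\le N .
\]
\end{theorem}

The surrogate is in general far from the signal. The theorem says that the difference is almost orthogonal to anything computed from $Y_\eps$. The condition on $N$ cannot be relaxed to $\ln N=O(n)$: minimizing $\hat L$ over a net of rank-one matrices would then recover the signal to any accuracy.

\begin{proof}[Proof idea]
Write $W$ in the singular bases of $Z_\eps$. Given $Z_\eps$, its off-diagonal entries carry random signs, so they average out against any function of $Y_\eps$. Let $H$ be its diagonal part. Since $Z_\eps H^\T=HZ_\eps^\T$, the noise cancels in the commutators \eqref{xi}, and only terms involving the signal remain. They produce two vectors $\zeta_1,\zeta_2$.

A swapping argument shows that the diagonal of $Z$ in these bases is almost monotone, whatever the law of $Z$. Hence $\zeta_1$ and $\zeta_2$ are close to functions of $\cY$ applied to $u$ and $v$. Gaussian integration by parts identifies these functions, and $F^\eta$ inverts them on the bulk. The full proof is in Appendices~\ref{app:noise}--\ref{app:main}.
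\end{proof}

The integration by parts is a rectangular form of Voiculescu's conjugate variable identity \cite{voiculescu}. The limit of $F^\eta$ is the density of the spectral measure in the direction of the signal, which also underlies the optimal AMP of \cite{dlm,clm}.

\subsection{Mismatched Bayes and AMP estimators}

The experiments of \cite{fu} attribute the gap between AMP and Bayes estimators to a wrong estimate of the signal norm. Theorem~\ref{th:main} corrects the norm of any $M=M(Y_\eps)\ne0$. Indeed, expanding the square shows that $\hat c:=\langle\tilde u,M\tilde v\rangle/\|M\|_\F^2$ satisfies, w.h.p.,
\[
L(\hat cM)\le\min_{c\in\RR}L(cM)+\tfrac12\delta(\eta)^2 .
\]

Some estimators can also be validated when run on $Y$ itself. If $\|M(Y)-M(Y_\eps)\|_\F=O(\sqrt\eps)$ and $\|M(Y)\|_\F$ is bounded, the two losses differ by $O(\sqrt\eps)$. This covers a fixed number of AMP iterations with Lipschitz non-linearities, fixed Onsager coefficients and a fixed initialization.

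A mismatched posterior mean need not be stable in this sense, but its overlap with the signal is stable on average over the SNR. Let $\Pi$ be any probability measure on pairs of vectors of norm at most one, let $\beta>0$, and define
\[
M_{\rm mis}(Y):=\frac{\int pq^\T e^{\beta\langle p,Yq\rangle}\,\Pi(\dd p,\dd q)}{\int e^{\beta\langle p,Yq\rangle}\,\Pi(\dd p,\dd q)} .
\]
Both $\Pi$ and $\beta$ may depend on $n$. The estimator of \cite{fu} has $\Pi$ uniform on the spheres and $\beta=m\sqrt\lambda$, where $\lambda$ is the assumed SNR.

\begin{corollary}[Mismatched Bayes estimator with any prior]\label{cor}
In the setting of Theorem~\ref{th:main}, w.h.p.
\[
\Big|\tfrac12\big(1+\|M_{\rm mis}(Y)\|_\F^2\big)-\langle\tilde u,M_{\rm mis}(Y_\eps)\tilde v\rangle-L(M_{\rm mis}(Y))\Big|\le\delta(\eta)+\Delta(\theta_n).
\]
Here $\Delta\ge0$ is a function determined by $(u,v,Z,W)$ such that $\int_I\Delta(t)\,\dd t\le4(2|I|\|W\|)^{1/2}\eps^{1/4}$ for every interval $I$.
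\end{corollary}

\begin{proof}
For $A\in\{Z,Z_\eps\}$, let $\phi_A(t):=\beta^{-1}\ln\int\exp(\beta\langle p,(tuv^\T+A)q\rangle)\,\dd\Pi$. These functions are convex, and they differ by at most $d:=\sqrt\eps\|W\|$. Their derivatives are $\langle u,M_{\rm mis}(tuv^\T+A)v\rangle\in[-1,1]$. Theorem~\ref{th:main} gives the first claim with $\Delta:=|\phi_Z'-\phi_{Z_\eps}'|$. By convexity, $\Delta(t)\le2d/h+\phi_Z'(t+h)-\phi_Z'(t-h)$ for all $h>0$. Thus $\int_I\Delta\le2d|I|/h+4h$, and we optimize over $h$.
\end{proof}

\section{An adaptive estimator}

Our benchmark is the minimum mean-square error of the perturbed model,
\[
{\rm MMSE}_n(\eps):=\EE\,L\big(\EE[uv^\T\mid Y_\eps]\big).
\]
It is achieved by an oracle that knows the prior, the SNR and the exact law of $Z$. If the singular values of $Z$ are deterministic, the oracle knows all of them.

The statistician chooses reference laws $\mathsf Q_n$ on non-zero $n\times m$ matrices and a sequence $r_n\to0$. We say that the signal is \emph{covered} if, for large $n$, there is a random matrix $X^\circ$ coupled with $X$ such that
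\begin{equation}
\EE\|X-X^\circ\|_\F^2\le r_n,\qquad \KL\big({\rm law}(X^\circ)\,\|\,\mathsf Q_n\big)\le nr_n . \label{cover}
\end{equation}
For instance, any given list of $e^{o(n)}$ priors is covered by their uniform mixture. No product structure is needed.

\begin{theorem}[No price of ignorance]\label{th:adapt}
There is a randomized estimator $\hat M$, computed from $Y$ and $(\eps,\eta,\mathsf Q_n,r_n)$ alone, with the following property. For every model \eqref{data} that satisfies Assumptions~\ref{as:noise} and~\ref{as:sign} and has a covered signal, and for every sufficiently small $\eta>0$,
\[
\limsup_{n\to\infty}\big(\EE\,L(\hat M)-{\rm MMSE}_n(\eps)\big)\le2\delta(\eta).
\]
Moreover, a single choice of $(\mathsf Q_n,r_n)$ covers all bounded i.i.d.\ priors at all SNRs.
\end{theorem}

\begin{proof}[Proof idea]
After Gaussian smoothing, all bounded invariant noise laws lie within relative entropy $o(n)$ of one reference law. Given $o(n)$ bits of side information on the signal, the posterior mean of the reference model is therefore asymptotically optimal. The statistician does not have these bits. She tries all their values, and uses Theorem~\ref{th:main} to select among the resulting estimators. The full proof is in Appendix~\ref{app:adapt}.
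\end{proof}

The first half of this argument follows universal prediction \cite{merhav}, mismatched estimation \cite{verdu} and the use of vanishing side information in \cite{pinning}. The estimator $\hat M$ is not efficient. In contrast, the surrogate costs one singular value decomposition and a few matrix products.

\section{Examples}\label{sec:ex}

\emph{Gaussian and Poisson noise.} Let $C$ be the rectangular R-transform of $\mu_\eps$ and $T(z):=(\alpha z+1)(z+1)$. For the two noise models in the experiments of \cite{fu}, $C(z)$ equals $(1+\eps)z$ and $\eps z+z/(1-z)$. Whenever $C$ is rational, its defining relation $z^2D(z)=T(C(D(z)))$ extends by analytic continuation to all $z\notin\cS$. Above the BBP threshold there is a solution $x_1>\max\cS$ of $\lambda_*D=1$. If $z\to x$ and $D(z)\to1/\lambda_*$, the relation forces $x^2=x_1^2$. Hence $J=1$ and there is no resonance, so no condition on $u,v$ is needed.

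\emph{Resonances are exceptional.} The function $g_1$ extends continuously to $\cS$ from the upper half-plane; see \cite{biane} for $\alpha=1$, and \cite{dozier} together with Lemma~\ref{lem:stein} for $\alpha<1$. On $\cS$ the difference $g_2-\alpha g_1$ is real. If $D(x)$ is real and $g_1(x)$ is not, it follows that $g_2(x)=-\alpha\overline{g_1(x)}$, so that $D(x)<0$. Thus Assumption~\ref{as:noise}(c) can fail only if $1/\lambda_*$ is the value of $D$ at a point of $\cS$ where the density vanishes.

\emph{The oracle must see some added noise.} Take Rademacher priors and Gaussian $Z$. Conditionally on its singular values, $Z$ is still invariant. An oracle that knows these values and $\lambda_*$, and sees $Y$, recovers $X$ exactly: almost surely, no other candidate $X'$ satisfies $\|Y-X'\|_\F=\|Z\|_\F$. On average over the singular values, however, any function of $Y$ has at least the Bayes error of the Gaussian model. This error stays positive, since even given $v$ each entry of $u^*$ is seen through a scalar Gaussian channel of bounded SNR. So ${\rm MMSE}_n(0)$ cannot be attained adaptively.

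\emph{Assumption~\ref{as:sign} cannot be dropped.} With several outliers and a spherical prior, the relative signs of the overlaps can be unidentifiable. The following is proved in Appendix~\ref{app:counter}.

\begin{proposition}\label{prop}
Let $n=m$ and $\theta_n=\theta$. Let $Z$ be a Haar orthogonal matrix, and let $u,v$ be independent and uniform on the sphere. There is $c>0$ such that the following holds for all sufficiently small $\eps>0$. Assumption~\ref{as:noise} is satisfied, and there is an estimator $M(Y_\eps)$ of unit norm whose loss is missed by at least $c$, with probability at least $1/2-o(1)$, by every statistic of $(Y,W)$.
\end{proposition}

\section{Perspectives}

Under our assumptions, and relative to the perturbed model, the excess error found in \cite{price,fu} comes from committing to a Gaussian likelihood and can be avoided without knowing the noise. Three questions remain. First, our construction needs an outlier. Sparse signals can be estimated below the BBP threshold, and we do not know whether adaptation is free there. Second, we give no rate for $\delta(\eta)$. A quantitative version would indicate how fast $\eps$ and $\eta$ may vanish with $n$. Third, one may ask whether the whole posterior of the oracle can be learned in total variation, which would extend Theorem~\ref{th:adapt} to every bounded loss.

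\appendices

\section{The added noise in the singular bases}\label{app:noise}

Assumption~\ref{as:noise} is in force in Appendices~\ref{app:noise}--\ref{app:adapt}. Since $\|W\|\le3$ w.h.p., there is a constant $K$ such that $\|Z\|\le K$ w.h.p. Conditioning on this event preserves invariance and changes all laws by $o(1)$ in total variation. We therefore assume $\|Z\|\le K$ surely. Constants $C,c>0$ may depend on the model and on $\eps$.

Write $Z_\eps=U\Sigma V^\T$, where $\Sigma\in\RR^{n\times m}$ has diagonal $\sigma_1\ge\dots\ge\sigma_n\ge0$, and the orthogonal pair $(U,V)$ is drawn uniformly among all valid choices. Let $\cG$ be the $\sigma$-field generated by the signal, by $(U,\Sigma,V)$ and by the independent randomness of the estimators. In particular $Y_\eps$ is $\cG$-measurable. Put
\[
A:=U^\T ZV,\qquad B:=U^\T WV=(\Sigma-A)/\sqrt\eps .
\]
By Bayes' rule and the invariance of the law $P_Z$ of $Z$, the law of $A$ given $\cG$ is proportional to
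\begin{equation}
\exp\Big(\frac m\eps\sum_{k\le n}\sigma_kA_{kk}\Big)\exp\Big(-\frac m{2\eps}\|A\|_\F^2\Big)P_Z(\dd A). \label{post}
\end{equation}
This law depends only on $\Sigma$. Moreover, $U$ and $V$ are independent Haar matrices, independent of $\Sigma$ and of the signal. Hence $u':=U^\T u$ and $v':=V^\T v$ are independent uniform unit vectors, independent of $(\Sigma,B)$. If the coefficients $c_k$ are functions of $(\Sigma,B)$ and are uniformly bounded w.h.p., Chebyshev's inequality gives
\begin{equation}
\sum_{k\le n}c_k\Big(u_k'^2-\frac1n\Big)\to0,\qquad
\sum_{k\le m}c_k\Big(v_k'^2-\frac1m\Big)\to0,\qquad
\sum_{k\le n}c_ku_k'v_k'\to0 . \label{quad}
\end{equation}

Let $h_k:=B_{kk}$, let $B^{\rm off}$ be $B$ with its diagonal set to zero, and let $H:=U(B-B^{\rm off})V^\T$. Then $\|H\|\le\|W\|$ and $\|B^{\rm off}\|\le2\|W\|$. We write $\cZ,\cW,\cH$ for the dilations of $Z_\eps,W,H$, and $R(z):=(z-\cZ)^{-1}$. Let $E$ be the $(n+m)\times2$ matrix with columns $e_1:=u$ and $e_2:=v$. Then
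\[
\cY=\cZ+E\Theta_nE^\T,\qquad\Theta_n:=\theta_n\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
For $\varphi:\RR\to\RR^2$ we write $\varphi[\cY]:=\varphi_1(\cY)e_1+\varphi_2(\cY)e_2$.

The central objects are the vectors
\[
\zeta_1:=u-\frac{\theta_n}{\alpha\sqrt\eps}Hv,\qquad\zeta_2:=v-\frac{\theta_n}{\sqrt\eps}H^\T u .
\]
Since $Z_\eps H^\T$ and $Z_\eps^\T H$ are symmetric, we have the exact identities
\begin{equation}
Y_\eps H^\T-HY_\eps^\T=\alpha\sqrt\eps\,(\zeta_1u^\T-u\zeta_1^\T),\qquad
Y_\eps^\T H-H^\T Y_\eps=\sqrt\eps\,(\zeta_2v^\T-v\zeta_2^\T). \label{comm}
\end{equation}

\subsection{The off-diagonal part}

We call a random vector $y$ \emph{negligible} if $\|y\|$ is bounded w.h.p.\ and $\max_p|\langle p,y\rangle|\to0$ for every family of $e^{o(n)}$ vectors $p$ that are $\cG$-measurable and have norm at most one. This property is preserved under sums, and under multiplication by $\cG$-measurable matrices whose norm is bounded w.h.p.

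\begin{lemma}\label{lem:off}
Let $\psi\in\RR^{n+m}$ be $\cG$-measurable, and let $\psi':={\rm diag}(U,V)^\T\psi$. If $n\|\psi'\|_4^4\le C$ w.h.p., then $(\cW-\cH)\psi$ is negligible.
\end{lemma}

\begin{proof}
The norm bound follows from $\|\psi'\|^4\le(n+m)\|\psi'\|_4^4$. The coordinates of $\psi'$ larger than $\ell/\sqrt n$ in absolute value have total squared norm at most $C/\ell^2$. As $\ell$ is arbitrary, we may assume $\|\psi'\|_\infty\le\ell/\sqrt n$.

Let $\tau_1,\dots,\tau_m$ be independent uniform signs. By \eqref{post}, the matrices $B$ and $(\tau_k\tau_lB_{kl})$ have the same law given $\cG$. After this substitution, $\langle p,(\cW-\cH)\psi\rangle$ is a sum of two terms of the form
\[
\sum_{k\ne l}\tau_k\tau_l\,p_k'\,\Gamma_{kl}\,q_l,\qquad\|p'\|\le1,\quad\|q\|_\infty\le\ell/\sqrt n,
\]
where $\Gamma$ is $B^{\rm off}$ or its transpose.

The decoupling inequality \cite[Theorem 6.1.1]{vershynin} states that $\EE f(\tau^\T Q\tau)\le\EE f(4\tau^\T Q\tau')$ if $f$ is convex, $Q$ has zero diagonal and $\tau'$ is an independent copy of $\tau$. Take $f(x)=e^{tx}$ and integrate over $\tau'$ first. The moment generating function of each term is then at most $\exp(8t^2\ell^2\|\Gamma\|^2/n)$. On the event $\|W\|\le3$, each term thus exceeds $x$ in absolute value with probability at most $2e^{-cnx^2/\ell^2}$. A union bound concludes the proof.
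\end{proof}

\subsection{The diagonal part}

\begin{lemma}\label{lem:stein}
For $\im z>0$,
\[
k_n(z):=\frac1n\sum_{k\le n}\frac{\sigma_kh_k}{z^2-\sigma_k^2}\to\sqrt\eps\,D(z).
\]
The law $\mu_1$ has no atoms. If $\alpha<1$, then $0\notin\cS$.
\end{lemma}

\begin{proof}
We have $k_n=n^{-1}\sum_{i,j}W_{ij}R_{i,n+j}$ and
$\partial R_{i,n+j}/\partial W_{ij}=\sqrt\eps\,(R_{ii}R_{n+j,n+j}+R_{i,n+j}^2)$. Gaussian integration by parts gives
\[
\EE[k_n\mid Z]=\sqrt\eps\,\EE\Big[\frac1n\sum_{i\le n}R_{ii}\cdot\frac1m\sum_{j\le m}R_{n+j,n+j}\,\Big|\,Z\Big]+O(1/n)\to\sqrt\eps\,g_1g_2 .
\]
For fixed $z$, the gradient of $k_n$ in $W$ has norm $O((1+\|W\|)/\sqrt n)$. By the Gaussian Poincar\'e inequality, the variance of $k_n$ given $Z$ tends to zero. This proves the first claim.

Since $|k_n(x+\ii y)|\le\|W\|/y$, we obtain $y^2D(x+\ii y)\to0$ as $y\downarrow0$. This limit equals $-\mu_1(\{x\})\mu_2(\{x\})$, and $\mu_2\ge\alpha\mu_1$. So $\mu_1$ has no atoms.

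Finally, let $\alpha<1$. For a fixed unit vector $p$, the bound on the Gaussian density gives $\mathbb P(\|Z_\eps^\T p\|\le2t)\le(Ct)^m$. The unit sphere of $\RR^n$ has a net of mesh $t/(K+3\sqrt\eps)$ with at most $(C/t)^n$ points. For a small constant $t$, a union bound yields $\sigma_n\ge t$ w.h.p.
\end{proof}

\begin{lemma}\label{lem:poly}
For every $\gamma>0$ there is $C_\gamma$ with the following property. For $i=1,2$, w.h.p.\ there is an $\RR^2$-valued polynomial $\varphi$, with degree and coefficients bounded by $C_\gamma$, such that $\|\zeta_i-\varphi[\cY]\|\le\gamma$.
\end{lemma}

\begin{proof}
Exchange rows $k,l$ and columns $k,l$ of $A$. This preserves the last two factors of \eqref{post}, and multiplies the first by
\[
\exp\Big(\frac m\eps(\sigma_l-\sigma_k)(A_{kk}-A_{ll})\Big).
\]
This ratio therefore has conditional mean one. By Markov's inequality and a union bound, w.h.p.
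\begin{equation}
(\sigma_l-\sigma_k)(A_{kk}-A_{ll})\le\frac{3\eps\ln n}m\qquad\text{for all }k,l\le n. \label{mono}
\end{equation}

Fix an integer $\ell$. As $\mu_\eps$ has no atoms, there are disjoint compact intervals $I_1<\dots<I_\ell$ in $(0,\infty)$, each of positive mass at most $1/\ell$, with total mass at least $1-1/\ell$. By \eqref{mono}, $A_{kk}\le A_{ll}+o(1)$ uniformly over $\sigma_k\in I_a$ and $\sigma_l\in I_b$ with $a<b$. Since $|A_{kk}|\le K$, the oscillations of $A_{kk}$ over the $\ell$ intervals sum to at most $2K+o(1)$.

Let $d_a$ be one of the values $A_{kk}$ with $\sigma_k\in I_a$. Fix odd continuous functions $\chi_a$ such that $\chi_a=1$ on $I_a$ and $\sum_a|\chi_a|\le1$. Then w.h.p.
\[
\frac1n\sum_k\Big(A_{kk}-\sum_ad_a\chi_a(\sigma_k)\Big)^2\le\frac C\ell .
\]
Approximate each $\chi_a$ uniformly by an odd polynomial, and recall that $h_k=(\sigma_k-A_{kk})/\sqrt\eps$. We obtain an odd polynomial $f$ with $n^{-1}\sum_k(h_k-f(\sigma_k))^2\le C/\ell$. It is a function of $(\Sigma,B)$, and its degree and coefficients are bounded in terms of $\ell$. By \eqref{quad}, w.h.p.\ $\|(\cH-f(\cZ))e_i\|^2\le C/\ell$ for $i=1,2$.

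Finally, $\cZ=\cY-E\Theta_nE^\T$. By induction on the degree, $f(\cZ)e_i$ has the form $\varphi[\cY]$, with degree and coefficients bounded in terms of $\ell$. It remains to take $\ell$ large.
\end{proof}

\section{Spectral measures of the signal}\label{app:spec}

Let $\mathbf 1_1,\mathbf 1_2$ be the standard basis of $\RR^2$.

\begin{lemma}\label{lem:meas}
The function $S$ is the Stieltjes transform of a compactly supported measure $\nu$ with values in the positive semidefinite $2\times2$ matrices. For every continuous $f$,
\begin{equation}
E^\T f(\cY)E\to\int f\,\dd\nu,\qquad E^\T f(\cY)\zeta_i\to\mathbf 1_i\int f\,\dd\mu_i . \label{meas}
\end{equation}
\end{lemma}

\begin{proof}
Let $G:={\rm diag}(g_1,g_2)$, let $\Theta$ be the limit of $\Theta_n$, and let $\im z>0$. By \eqref{quad} and Lemma~\ref{lem:stein},
\[
G_n:=E^\T RE\to G,\qquad E^\T R\,\cH E\to\sqrt\eps\,D\,{\rm diag}(1,\alpha).
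\]
Hence the matrix $\Xi$ with columns $\zeta_1,\zeta_2$ satisfies
\[
E^\T R\,\Xi\to\begin{pmatrix}g_1&-\theta D\\-\theta D&g_2\end{pmatrix}=(I-G\Theta)G .
\]
The matrix $I-G\Theta$ is invertible, because $G^{-1}-\Theta$ has positive definite imaginary part. The resolvent identity gives $E^\T(z-\cY)^{-1}=(I-G_n\Theta_n)^{-1}E^\T R$. Therefore
\[
E^\T(z-\cY)^{-1}E\to(I-G\Theta)^{-1}G=S,\qquad E^\T(z-\cY)^{-1}\Xi\to G .
\]
The left sides are Stieltjes transforms of measures whose supports and total variations are bounded w.h.p. This implies \eqref{meas}.
\end{proof}

\subsection{The outliers}

Let $x_1>x_2>\cdots$ be the solutions in Assumption~\ref{as:noise}(b), and let $\omega_j:=\sgn\langle u,u_j\rangle$. The argument for the locations and overlaps below is that of \cite{bgn}.

\begin{lemma}\label{lem:out}
The number $J$ is finite. For small $\eta$, Step 1 finds exactly $J$ singular values w.h.p. Moreover $s_j\to x_j$, $\hat\theta\to\theta$, and $\hat a_j,\hat b_j$ converge to non-zero constants $a_j,b_j$. We also have
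\[
\omega_j\langle u,u_j\rangle\to a_j,\qquad\omega_j\langle v,v_j\rangle\to b_j,\qquad
\langle\zeta_1,u_j\rangle\to0,\qquad\langle\zeta_2,v_j\rangle\to0 .
\]
Finally, $(W-H)^\T u_j$ and $(W-H)v_j$ are negligible.
\end{lemma}

\begin{proof}
The function $D$ is analytic off $\cS$ and vanishes at infinity. If $0\notin\cS$, analyticity at $0$ holds because $g_1$ is odd, and then $D(0)\le0$. By Assumption~\ref{as:noise}(c), the solutions do not accumulate on $\cS$, so $J<\infty$. At a solution, $g_1g_2>0$ and $g_1',g_2'<0$. Hence $D'(x_j)\ne0$.

We have $\det(z-\cY)=\det(z-\cZ)\det(I-G_n\Theta_n)$. By Assumption~\ref{as:noise}(a), the last factor converges to $1-\theta^2D$ locally uniformly off $\cS\cup\{0\}$. By Hurwitz's theorem, exactly one singular value of $Y_\eps$ converges to each $x_j$, and all others approach $\cS\cup\{0\}$. By interlacing, their empirical law converges to $\mu_\eps$. Those near $\cS$ therefore have a neighbour within distance $\eta$. This identifies the output of Step 1. It also shows that $\hat g_i\to g_i$ uniformly near each $x_j$, whence $\hat\theta\to\theta$.

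The mass $\nu(\{x_j\})$ is the residue of $S$ at $x_j$. It equals $\frac12(a_j,b_j)^\T(a_j,b_j)$, where
\[
a_j:=\Big(\frac{-2g_1(x_j)}{\theta^2D'(x_j)}\Big)^{1/2},\qquad b_j:=\theta g_2(x_j)a_j .
\]
These are the limits of $\hat a_j$ and $\hat b_j$. Let $\psi:=(u_j,v_j)$, and let $f$ be a narrow continuous bump equal to one near $x_j$. Then $f(\cY)=\frac12\psi\psi^\T$ w.h.p.\ and $\int f\,\dd\mu_i=0$. The four limits follow from \eqref{meas}.

Lastly, $\psi=R(s_j)E\Theta_nE^\T\psi$, and $s_j$ stays away from the spectrum of $\cZ$. So w.h.p.\ the $k$-th coordinates of $U^\T u_j$ and $V^\T v_j$ are bounded by $C(|u_k'|+|v_k'|)$ for all $k$, where $u'_k:=0$ for $k>n$. Since $n(\|u'\|_4^4+\|v'\|_4^4)\le C$ w.h.p., Lemma~\ref{lem:off} applies to $u_j$ and to $v_j$.
\end{proof}

\subsection{Inversion on the bulk}

The bulk parts of the signal are
\[
e_1^{\rm b}:=u-\sum_j\langle u,u_j\rangle u_j,\qquad e_2^{\rm b}:=v-\sum_j\langle v,v_j\rangle v_j .
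\]
Fix an even continuous function $\chi$ that vanishes near the points $\pm x_j$ and equals one outside small neighbourhoods of them. Then $e_l^{\rm b}=\chi(\cY)e_l$ w.h.p.

\begin{lemma}\label{lem:dens}
There are functions $F_{il}$ such that $\chi\,\dd\nu_{il}=F_{il}\,\dd\mu_i$. As $\eta\downarrow0$, the functions $F^\eta_{il}$ stay uniformly bounded on the support of $\mu_i$, and converge to $F_{il}$ $\mu_i$-almost everywhere.
\end{lemma}

\begin{proof}
Let $z$ be in the upper half-plane and close to $\cS$. Then $|1-\theta^2D|\ge c$ and $|\im g_1|\ge c\im z$. If $\alpha<1$, then also $|z|\ge c$ by Lemma~\ref{lem:stein}. Since $g_2=\alpha g_1+(1-\alpha)/z$, it follows that
\[
\alpha\le\frac{\im g_2}{\im g_1}\le C,\qquad1+|g_1|^2+|g_2|^2\le C(1+|D|)\le C'|1-\theta^2D| .
\]
A direct computation gives
\[
\im S_{11}=\frac{\im g_1+\theta^2|g_1|^2\im g_2}{|1-\theta^2D|^2},\qquad
\im S_{12}=\theta\,\frac{\re g_1\im g_2+\re g_2\im g_1}{|1-\theta^2D|^2},
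\]
and symmetrically for $S_{22}$. Hence $|\im S_{il}|\le C|\im g_i|$. By Stieltjes inversion, $|\nu_{il}|\le C\mu_i$ in a neighbourhood of $\cS$.

Off $\cS$, the function $S$ is meromorphic, and it is real on the real axis. Its poles are the points $\pm x_j$ and, if $\alpha<1$, a pole of the entry $S_{22}$ at $0$, where $\mu_2$ has an atom. This proves that the $F_{il}$ exist.

The relative Fatou theorem \cite{doob} states that the ratio of the Poisson integrals of a finite signed measure $\rho$ and a finite positive measure $\mu$ converges vertically, $\mu$-almost everywhere, to the density of the $\mu$-absolutely continuous part of $\rho$. This gives the convergence. Boundedness on $\cS$ was shown above, and at the atom $0$ it follows from the convergence.
\end{proof}

\begin{lemma}\label{lem:inv}
There is $\delta_0(\eta)$, which depends only on $(\alpha,\mu_\eps,\lambda_*)$ and tends to zero as $\eta\downarrow0$, such that for $l=1,2$ and small $\eta$,
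\[
\Big\|\sum_i\hat F_{il}(\cY)\zeta_i-e_l^{\rm b}\Big\|\le\delta_0(\eta)+o(1).
\]
Moreover, $\|e_1^{\rm b}\|$ has a positive limit.
\end{lemma}

\begin{proof}
For fixed $\eta$, we have $\hat F_{il}\to F_{il}^\eta$ uniformly on compact sets. So we may replace $\hat F$ by $F^\eta$. Let $L^2(\nu)$ be the Hilbert space of $\RR^2$-valued functions with $\|\varphi\|_\nu^2:=\int\varphi^\T\dd\nu\,\varphi$. By \eqref{meas}, for continuous $\varphi$,
\begin{equation}
\|\varphi[\cY]\|\to\|\varphi\|_\nu,\qquad\langle\varphi[\cY],\zeta_i\rangle\to\int\varphi_i\,\dd\mu_i . \label{iso}
\end{equation}

We argue along subsequences. We may thus assume that, almost surely, $\|\cY\|$ and $\|\zeta_i\|$ are eventually bounded, \eqref{iso} holds for all continuous $\varphi$, and the conclusion of Lemma~\ref{lem:poly} holds eventually for each $\gamma=1/k$. Fix such an outcome. Along a further subsequence, the polynomials of Lemma~\ref{lem:poly} converge for each $k$. Their limits $\varphi^{i,k}$ satisfy
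\[
\limsup_n\|\zeta_i-\varphi^{i,k}[\cY]\|\le1/k .
\]
By \eqref{iso}, the sequence $(\varphi^{i,k})_k$ is Cauchy in $L^2(\nu)$. Its limit $\zeta_i^\infty$ satisfies
\begin{equation}
\langle\varphi,\zeta_i^\infty\rangle_\nu=\int\varphi_i\,\dd\mu_i \label{score}
\end{equation}
for continuous $\varphi$, hence for bounded measurable $\varphi$. This identity determines $\zeta_i^\infty$, which therefore depends neither on the outcome nor on the subsequence. Approximating $\zeta_i$ by $\varphi^{i,k}[\cY]$ and using \eqref{iso} again, we get
\begin{equation}
\Big\|\sum_iF^\eta_{il}(\cY)\zeta_i-\chi(\cY)e_l\Big\|\to\Big\|\sum_iF^\eta_{il}\,\zeta_i^\infty-\chi\mathbf 1_l\Big\|_\nu . \label{bias}
\end{equation}
Let $\delta_0(\eta)$ be the maximum over $l$ of the right side.

By \eqref{score}, the restriction of $\zeta_i^\infty$ to any $\mu_i$-null set is zero in $L^2(\nu)$. Lemma~\ref{lem:dens} and dominated convergence then give $F^\eta_{il}\zeta_i^\infty\to F_{il}\zeta_i^\infty$ as $\eta\downarrow0$. For bounded $\varphi$, \eqref{score} yields
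\[
\Big\langle\varphi,\sum_iF_{il}\zeta_i^\infty\Big\rangle_\nu=\sum_i\int\varphi_iF_{il}\,\dd\mu_i=\langle\varphi,\chi\mathbf 1_l\rangle_\nu .
\]
Thus $\sum_iF_{il}\zeta_i^\infty=\chi\mathbf 1_l$, and $\delta_0(\eta)\to0$. Finally, $\langle\chi\mathbf 1_1,\zeta_1^\infty\rangle_\nu=1$, so that $\lim\|e_1^{\rm b}\|=\|\chi\mathbf 1_1\|_\nu>0$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Substitute $W=H+(W-H)$ in \eqref{xi}. By \eqref{comm} and Lemma~\ref{lem:out}, the contribution of $H$ to $\xi_i^j$ is $\omega_j\zeta_i$, up to a vector of norm $o(1)$. The contribution of $W-H$ is negligible, by Lemma~\ref{lem:out} and the relations $Y_\eps^\T u_j=s_jv_j$ and $Y_\eps v_j=s_ju_j$. Lemma~\ref{lem:inv} then gives
\begin{equation}
w_l^j=\omega_je_l^{\rm b}+r_l^j+y_l^j,\qquad\|r_l^j\|\le\delta_0(\eta)+o(1),\qquad y_l^j\text{ negligible}. \label{dec}
\end{equation}

\subsection{The signs}

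We claim that $\hat\omega=\pm\omega$ w.h.p. This is trivial if $J=1$. Otherwise $\|u\|_\infty\le\kappa/\sqrt n$ w.h.p. Replacing $(u_1,v_1)$ by its opposite changes the vectors of Step 3 only by signs, so we may assume $\omega_1=1$. Write
\[
u_1=au+q_1,\qquad e_1^{\rm b}=\varrho u+q_2,\qquad q_1,q_2\perp u .
\]
Then $\varrho=\|e_1^{\rm b}\|^2$, $\|q_1\|^2=1-a^2$ and $\langle q_1,q_2\rangle=-a\varrho$. Both $a$ and $\varrho$ have positive limits.

Given the signal, the law of $Y_\eps$ is invariant under left rotations that fix $u$. So, given its Gram matrix, $(q_1,q_2)$ is a uniformly rotated pair in $u^\perp$. Generate this pair by orthonormalizing two Gaussian vectors. By the law of large numbers, in empirical averages of a fixed polynomial, the rows of $\sqrt n\,(q_1,q_2)$ can then be replaced by a centered Gaussian pair $(N_1,N_2)$ whose covariance is this Gram matrix. For $x\in\RR$ and $k\ge1$, Gaussian integration by parts gives
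\[
\EE\big[\He_{k-1}(ax+N_1)(\varrho x+N_2)\big]
=\varrho a^{k-1}\big(x\He_{k-1}(x)-(k-1)\He_{k-2}(x)\big)=\varrho a^{k-1}\He_k(x).
\]
Hence, for fixed $k$, the norm of $\He_{k-1}(\sqrt n\,u_1)/\sqrt n$ is bounded w.h.p., and
\begin{equation}
\frac1{\sqrt n}\big\langle\He_{k-1}(\sqrt n\,u_1),e_1^{\rm b}\big\rangle=\varrho a^{k-1}\int\He_k\,\dd\pi_n+o(1), \label{pilot}
\end{equation}
where $\pi_n$ is the empirical law of the entries of $\sqrt n\,u$.

Choose $d$ such that the Gaussian moment $(2d-1)!!$ is at least $\kappa^{2d}+1$. Expanding $x^{2d}$ in Hermite polynomials shows that $|\int\He_k\,\dd\pi_n|\ge c$ for some $1\le k\le2d$. By \eqref{pilot}, w.h.p.\ one of the vectors $p$ of Step 3 satisfies $|\langle p,e_1^{\rm b}\rangle|\ge c_0$, where $c_0>0$ does not depend on $\eta$.

Take $\eta$ so small that $3\delta_0(\eta)<c_0$. The vectors of Step 3 are $\cG$-measurable, so \eqref{dec} gives $|\langle\hat p,e_1^{\rm b}\rangle|\ge c_0-2\delta_0(\eta)-o(1)$. Using \eqref{dec} once more, w.h.p.\ $\hat\omega_j=\omega_j\sgn\langle\hat p,e_1^{\rm b}\rangle$ for all $j$. This proves the claim.

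\subsection{Conclusion}

A global change of sign does not affect $\tilde u\tilde v^\T$, so we may replace $\hat\omega$ by $\omega$ in Step 4. By \eqref{dec} and Lemma~\ref{lem:out},
\[
\tilde u=\bar u+y_1,\qquad\tilde v=\bar v+y_2,
\]
where $y_1,y_2$ are negligible, and $\|\bar u-u\|$ and $\|\bar v-v\|$ are at most $\delta_0(\eta)+o(1)$.

The singular vectors of $M_1,\dots,M_N$ form a $\cG$-measurable family of $e^{o(n)}$ unit vectors. If $p$ ranges over the left singular vectors of $M_t$, then
\[
\|M_t^\T y_1\|\le\|M_t\|_\F\,\max_p|\langle p,y_1\rangle| ,
\]
and similarly for $M_ty_2$. Both norms are therefore $o(1)\|M_t\|_\F$, uniformly in $t$. Consequently
\[
\big|\langle\tilde u,M_t\tilde v\rangle-\langle u,M_tv\rangle\big|\le\big(\|\bar u\bar v^\T-uv^\T\|_\F+o(1)\big)\|M_t\|_\F .
\]
The theorem follows with $\delta(\eta):=2\delta_0(\eta)+\delta_0(\eta)^2+\eta$. \hfill$\square$

\section{Proof of Theorem~\ref{th:adapt}}\label{app:adapt}

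\subsection{A reference model}

Consider the multisets of $n$ numbers in $[0,\ln n]$ that are multiples of $n^{-2/3}$. There are $\exp(O(n^{2/3}\ln^2n))$ of them. Each defines an invariant law with these singular values. Let $\mathsf N_n$ be the uniform mixture of these laws. In the reference model $Q$,
\[
X^\circ\sim\mathsf Q_n,\qquad Z^\circ\sim\mathsf N_n,\qquad Y_\eps=X^\circ+Z^\circ+\sqrt\eps\,W,
\]
with $X^\circ,Z^\circ,W$ independent.

In the true model $P$, take $X^\circ$ from \eqref{cover}, with $(X,X^\circ)$ independent of $(Z,W)$. Let $Z^\circ$ be $Z$ with its singular values rounded down to multiples of $n^{-2/3}$. Then $\|Z-Z^\circ\|_\F^2\le n^{-1/3}$. For large $n$, the law of $Z^\circ$ is a mixture of the components of $\mathsf N_n$. Its relative entropy with respect to $\mathsf N_n$ is thus $O(n^{2/3}\ln^2n)$.

Put $\rho_n:=r_n+n^{-1/4}$. By the chain rule and the convexity of relative entropy, the two laws of $(X^\circ,Z^\circ,Y_\eps)$ satisfy
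\begin{equation}
\KL(P\|Q)\le nr_n+O(n^{2/3}\ln^2n)+\frac m{2\eps}\EE\|X+Z-X^\circ-Z^\circ\|_\F^2\le Cn\rho_n . \label{kl}
\end{equation}
Let $x^\circ:=X^\circ/\|X^\circ\|_\F$. By \eqref{cover} and $\theta_n\to\theta>0$, we have $\EE_P\|x^\circ-uv^\T\|_\F^2\to0$.

\subsection{Side information}

Let $k:=\lceil n\sqrt{\rho_n}\rceil$, which is $o(n)$. In both models, draw independent matrices $\Gamma_1,\dots,\Gamma_k$ with i.i.d.\ standard Gaussian entries, and set $\tau_t:=\sgn\langle\Gamma_t,x^\circ\rangle$. Let $\mathcal F_t$ be generated by $Y_\eps$ and $(\Gamma_s,\tau_s)_{s\le t}$. Let $d_t$ be the mean under $P$ of the relative entropy between the two conditional laws of $\tau_{t+1}$ given $(\mathcal F_t,\Gamma_{t+1})$. By data processing, the chain rule and \eqref{kl}, we have $\sum_{t<k}d_t\le Cn\rho_n$. So there is $t<k$ with $d_t\le C\sqrt{\rho_n}$.

For this $t$, let
\[
f(\Gamma):=\EE_P[\sgn\langle\Gamma,x^\circ\rangle\mid\mathcal F_t]-\EE_Q[\sgn\langle\Gamma,x^\circ\rangle\mid\mathcal F_t].
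\]
Pinsker's inequality gives $\EE_Pf(\Gamma_{t+1})^2\le2d_t$. For $\|x\|_\F=1$ we have $\EE[\Gamma_{t+1}\sgn\langle\Gamma_{t+1},x\rangle]=\sqrt{2/\pi}\,x$. Bessel's inequality for the orthonormal entries of $\Gamma_{t+1}$ thus yields
\[
\EE_P\big\|\EE_P[x^\circ\mid\mathcal F_t]-\EE_Q[x^\circ\mid\mathcal F_t]\big\|_\F^2\le\pi d_t\to0 .
\]
Under $P$, the matrix $\EE_P[x^\circ\mid\mathcal F_t]$ is at least as close to $x^\circ$ in mean square as $\EE_P[uv^\T\mid Y_\eps]$ is. All these matrices have Frobenius norm at most one. Therefore
\begin{equation}
\EE_P\,L\big(\EE_Q[x^\circ\mid\mathcal F_t]\big)\le{\rm MMSE}_n(\eps)+o(1). \label{side}
\end{equation}

\subsection{Selection}

The statistician draws $W$ and $\Gamma_1,\dots,\Gamma_k$. For each $t<k$ and each $b\in\{\pm1\}^t$, she computes
\[
M_{t,b}:=\EE_Q\big[x^\circ\mid Y_\eps,\ \Gamma_1,\dots,\Gamma_t,\ (\tau_1,\dots,\tau_t)=b\big],
\]
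with $M_{t,b}:=0$ if $b$ has conditional probability zero. These are fewer than $2^k=e^{o(n)}$ estimators, each of norm at most one. Let $\hat M$ minimize $\hat L$ among them. By Theorem~\ref{th:main}, w.h.p.
\[
L(\hat M)\le\min_{t,b}L(M_{t,b})+2\delta(\eta).
\]
The list contains the estimator in \eqref{side}, and all losses are at most $2$. Taking expectations proves the bound.

It remains to cover bounded i.i.d.\ priors. Round $\sqrt{\lambda_*}$ and the entries of $u^*,v^*$ to the nearest point of the grid $n^{-1/3}(\mathbb Z+\frac12)\cap[-\ln n,\ln n]$. Let $X^\circ$ be the resulting non-zero matrix. For large $n$, $\|X-X^\circ\|_\F^2=O(n^{-2/3})$. To sample from $\mathsf Q_n$, choose uniformly a grid value for $\sqrt{\lambda_*}$ and a histogram on the grid for each factor, and then order the entries of each factor uniformly at random. The rounded factors are independent and exchangeable. So the relative entropy in \eqref{cover} is at most the logarithm of the number of choices of a grid value and two histograms, which is $O(n^{1/3}\ln^2n)$. Thus \eqref{cover} holds with $r_n=n^{-1/2}$. \hfill$\square$

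\section{Proof of Proposition~\ref{prop}}\label{app:counter}

We have $Y=Z(I+\theta qv^\T)$, where $q:=Z^\T u$ satisfies $\langle q,v\rangle\to0$. The second factor is the identity on the orthogonal complement of the span of $q$ and $v$. On this span it converges to $\big(\begin{smallmatrix}1&\theta\\0&1\end{smallmatrix}\big)$. Hence all singular values of $Y$ equal one, except for two that converge to constants $s_+>1>s_->0$. Let $(u_\pm,v_\pm)$ be their singular vectors. The singular vectors of the $2\times2$ matrix have no zero coordinate. So $|\langle u,u_+\rangle\langle v,v_-\rangle|$ converges to a constant $2c>0$.

We next check Assumption~\ref{as:noise}. The singular values of $Z_\eps$ have the same law as those of $I+\sqrt\eps\,W$. Their symmetrized law converges, with
\[
g_1(z)=g_0(z-\eps g_1(z)),\qquad g_0(z):=z/(z^2-1),
\]
see \cite{dozier,biane}. No singular value stays outside the limiting support \cite{bai}, which gives (a). The set $\cS$ lies within $2\sqrt\eps$ of $\{\pm1\}$, where $g_0$ has its poles. For small $\eps$, the equation therefore forces $|g_1|\ge2/\theta$ near $\cS$, which gives (b) and (c).

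Let $O:=I-2u_-u_-^\T$ and $O':=I-2v_-v_-^\T$, so that $OYO'=Y$. The joint law of $(X,Y)$ is invariant under left and right rotations. Hence the law of $X$ given $Y$ is invariant under the rotations that fix $Y$. It follows that $(X,Y,W)$ and $(OXO',Y,W)$ have the same law.

Let $M$ be the outer product of the top left and the bottom right singular vectors of $Y_\eps$. The singular values $s_\pm$ are separated from the others, so w.h.p.\ $M$ is within $O(\sqrt\eps)$ of $\pm u_+v_-^\T$. Replacing $X$ by $OXO'$ reverses the sign of $\langle u,u_+\rangle\langle v,v_-\rangle$. So the losses of $M$ under the two signals differ by at least $4c-O(\sqrt\eps)-o(1)$, which exceeds $2c$ for small $\eps$. A statistic of $(Y,W)$ must then miss one of the two losses by at least $c$. These two events have the same probability, which is therefore at least $1/2-o(1)$. \hfill$\square$

\end{document}
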